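# One Input-Output Feedback Gain for Several Plants: Global Convergence of Policy Gradient without a Heterogeneity Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient over input-output feedback gains is known to solve the linear quadratic problem for one partially observed plant. When a gain is shared by several plants, existing global guarantees assume that the plants are close to one another. In this paper, we replace closeness by a rank condition. Under this condition, the policy gradient method converges linearly to a single time-invariant gain that is exactly optimal for every plant, although the policy is never told which plant it controls. With an increasing discount factor, the initial gain can be arbitrary. For generic plants with $m$ inputs, $d$ outputs and orders $n_j\ge m$, the condition holds for $N$ plants and history length $p$ exactly when $p(m+d-Nm)+d\ge\sum_j n_j$. Hence up to $\lceil d/m\rceil$ plants are covered, and we prove that this threshold is sharp. A two-point method reaches accuracy $\epsilon$ with $O(\log(1/\epsilon))$ unlabeled rollouts. Finally, we show that one additional plant can create arbitrarily bad local minima for all long histories.

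## 1. Introduction

Policy gradient (PG) methods tune a controller directly from rollouts. In practice, these rollouts often come from several plants, such as the nominal and faulty configurations of a machine. The policy then receives recent inputs and outputs, in the hope that it will act appropriately on whichever plant is present.

Linear quadratic control is the standard setting for analyzing such methods. Fazel et al. (2018) proved gradient dominance and global convergence for state feedback. Zhao, Fu and You (2022) studied input-output feedback (IOF), where the gain acts on a finite history. Their main theorem states that, for one plant and a stabilizing initial gain, PG converges linearly to the projection of that gain onto the solution set. Sadamoto and Hirai (2022) proved linear convergence for the same policy class by restricting the history to its reachable subspace. Later work on noisy systems includes Sadamoto and Tanaka (2025), Fallah et al. (2025) and Zheng and Tang (2026). All of these results concern a single plant.

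For several plants, the sum of the costs need not be gradient dominated. Wang et al. (2023) learn a common state feedback gain for similar plants, with a bias that depends on their heterogeneity. Fujinami et al. (2025) prove convergence to the best common gain under a heterogeneity bound. Fujinami et al. (2026) extend this to history-dependent policies, again under such a bound, and Toso et al. (2026) study shared history-based controllers for multitask LQG.

On the model-based side, simultaneous stabilization and pole placement of generic families are classical (Vidyasagar and Viswanadham, 1982; Ghosh and Byrnes, 1983). Werner and Furuta (1995) used fast output sampling to make one controller realize a different state feedback on each plant. Our existence result is in the spirit of these works, which do not address policy search.

In this paper, we extend the theorem of Zhao, Fu and You to $N$ plants that may have different orders and costs and may be arbitrarily far apart. An optimal IOF gain is not unique, and the freedom left by one plant can be used to control the others optimally. We determine exactly when generic plants leave enough freedom. We then show that the linear rate and the projection formula persist, and that the limit has zero optimality gap on each plant. To our knowledge, this is the first such PG guarantee for a shared linear policy without a heterogeneity bound. It does not subsume the results for similar plants, which allow any number of them.

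Section 2 states the problem. Section 3 describes the solution set and proves the threshold. Section 4 establishes convergence with exact and sampled gradients. Section 5 gives two examples, and Section 6 concludes.

## 2. Problem formulation

Consider $N$ plants

$$
x_{t+1}=A_jx_t+B_ju_t,\qquad y_t=C_jx_t,\qquad j=1,\dots,N, \tag{1}
$$

with $x_t\in\mathbb R^{n_j}$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^d$. For a history length $p\ge1$, all plants are controlled by the same policy

$$
u_t=-Kz_t,\qquad z_t=(u_{t-1},\dots,u_{t-p},\,y_t,\dots,y_{t-p})\in\mathbb R^q. \tag{2}
$$

Given $Q_j\succeq0$ and $R_j\succ0$, we minimize

$$
J(K)=\frac1N\sum_{j=1}^NJ_j(K),\qquad J_j(K)=\mathbb E_j\sum_{t=0}^\infty\big(x_t^\top Q_jx_t+u_t^\top R_ju_t\big). \tag{3}
$$

An output cost corresponds to $Q_j=C_j^\top QC_j$. The expectation is over the initial segment $v_0$, where $v_t=(u_{t-1},\dots,u_{t-p},x_{t-p})$.

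**Assumption 1.** For each plant, $\mathbb E_j[v_0v_0^\top]$ is finite and positive definite.

This holds for the Gaussian warm-up $v_0\sim\mathcal N(0,I)$ of Zhao, Fu and You (2022).

**Assumption 2.** Each $(A_j,B_j)$ is stabilizable and each $(Q_j^{1/2},A_j)$ is detectable.

Let $P_j^*$ be the stabilizing Riccati solution of plant $j$. Set $\bar R_j=R_j+B_j^\top P_j^*B_j$ and $L_j=\bar R_j^{-1}B_j^\top P_j^*A_j$. By completion of squares, every trajectory of finite cost has cost

$$
x_0^\top P_j^*x_0+\sum_{t=0}^\infty(u_t+L_jx_t)^\top\bar R_j(u_t+L_jx_t). \tag{4}
$$

Define $J_j^*=\mathbb E_j[x_0^\top P_j^*x_0]$ and $J^*=\frac1N\sum_jJ_j^*$. Thus $J^*$ is the optimal cost of a controller that knows both the active plant and its state.

The history in Zhao, Fu and You (2022) omits $y_t$. Lemma 1, Theorem 2 and Section 4 hold verbatim for that choice too. For $N\ge2$, however, the rank condition below requires $y_t$.

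## 3. Optimal IOF policy for several plants

This section shows that one gain attains $J^*$ under a rank condition, and determines when that condition holds.

Along plant $j$, we have $z_t=H_jv_t$ for a matrix $H_j\in\mathbb R^{q\times(pm+n_j)}$ whose entries are polynomials in $(A_j,B_j,C_j)$.

**Assumption 3 (joint observability).** The matrix $H=[H_1\ \cdots\ H_N]$ has full column rank.

For $N=1$, this says that the plant is observable from the outputs in the window. In general, it says that the histories of $N$ trajectory segments, one from each plant, sum to zero only if all the segments are zero.

Let the columns of $U_j$ be an orthonormal basis of $\operatorname{im}H_j$. Put

$$
U=[U_1\ \cdots\ U_N],\qquad s=\sigma_{\min}(U),\qquad \mathcal F=\{\Delta\in\mathbb R^{m\times q}:\Delta U=0\}.
$$

Assumption 3 gives $0<s\le1$. We write $\Pi_{\mathcal F}$ and $\Pi_{\mathcal F}^\perp$ for the orthogonal projections onto $\mathcal F$ and its complement.

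Following Sadamoto and Hirai (2022), we use $\xi_t=U_j^\top z_t$ as a state. If $H_j$ is injective, then $\xi_t$ is an invertible linear function of $v_t$. Hence there are matrices $F_j,G_j,S_j$ with

$$
\xi_{t+1}=F_j\xi_t+G_ju_t,\qquad x_t=S_j\xi_t.
$$

The policy (2) becomes state feedback with gain $X_j=KU_j$ and closed-loop matrix $M_j=F_j-G_jX_j$. Define

$$
\Sigma_j=\mathbb E_j[\xi_0\xi_0^\top]\succ0,\qquad \sigma_0=\min_j\sigma_{\min}(\Sigma_j),\qquad \sigma_R=\min_j\sigma_{\min}(R_j),
$$

and let $\mathcal S=\{K:\rho(M_j)<1\text{ for all }j\}$.

*Remark.* Zhao, Fu and You write $x_t=Sz_t$ and analyze $A-BKS^\dagger$. This matrix does not describe every IOF gain. For $x_{t+1}=u_t$, $y_t=x_t$ and $u_t=-ky_{t-1}$, one has $KS^\dagger=0$, yet the loop is unstable for $|k|>1$. We therefore use $M_j$, and our $\mathcal F$ is the corresponding replacement for their space of the same name.

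**Lemma 1.** Suppose that each $H_j$ is injective. There is $\beta\ge1$ such that, for all $\gamma\in(0,1]$, every trajectory of every plant satisfies

$$
\sum_{t\ge0}\gamma^t\|\xi_t\|^2\le\beta\Big(\|\xi_0\|^2+\sum_{t\ge0}\gamma^t\big(x_t^\top Q_jx_t+u_t^\top R_ju_t\big)\Big). \tag{5}
$$

In particular, $J(K)<\infty$ if and only if $K\in\mathcal S$.

*Proof.* Drop the index $j$. Suppose $F\xi=\lambda\xi$ with $|\lambda|\ge1$ and $Q^{1/2}S\xi=0$. Since $SF=AS$, Assumption 2 gives $S\xi=0$. A zero state with zero input produces a zero history after $p$ steps, so $F^p\xi=0$ and $\xi=0$.

Thus $(Q^{1/2}S,F)$ is detectable. Choose $Z$ such that $F-ZQ^{1/2}S$ is Schur, and write

$$
\xi_{t+1}=(F-ZQ^{1/2}S)\xi_t+ZQ^{1/2}x_t+Gu_t.
$$

Young's convolution inequality, applied to $\gamma^{t/2}\xi_t$, gives (5) uniformly in $\gamma$. The last claim follows from $\Sigma_j\succ0$. ∎

For an output cost with $Q\succ0$, one can take $\beta=(p+1)\max\{1,1/\sigma_{\min}(Q),1/\sigma_R\}$, since each sample occurs in at most $p+1$ histories.

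**Theorem 2.** Under Assumptions 1–3, let $K^*=[L_1S_1\ \cdots\ L_NS_N]U^\dagger$. The minimizers of $J$ form the set $K^*+\mathcal F$, and each of them satisfies $J_j(K)=J_j^*$ for every $j$. Moreover,

$$
J(K)-J^*\ge\frac{\sigma_R\sigma_0s^2}{N}\,\|\Pi_{\mathcal F}^\perp(K-K^*)\|_F^2. \tag{6}
$$

*Proof.* Since $U^\dagger U=I$, every $K\in K^*+\mathcal F$ satisfies $KU_j=L_jS_j$. It therefore applies $u_t=-L_jx_t$ on plant $j$.

For any $K\in\mathcal S$, the term $t=0$ of (4) gives $J_j(K)-J_j^*\ge\sigma_R\sigma_0\|(K-K^*)U_j\|_F^2$. Average over $j$, and use $\Pi_{\mathcal F}^\perp(\Delta)=\Delta UU^\dagger$ and $\|U^\dagger\|=1/s$. This proves (6), which also excludes other minimizers. ∎

The matrix $H$ has at least as many rows as columns exactly when

$$
p(m+d-Nm)+d\ \ge\ n_1+\dots+n_N. \tag{7}
$$

Despite the structure of $H$, this count decides the generic case.

**Theorem 3.** Let $n_j\ge m$ for all $j$.

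(a) If (7) holds, then Assumption 3 holds for all tuples $(A_j,B_j,C_j)_{j\le N}$ outside a proper algebraic set.

(b) If (7) fails, then for almost all tuples and almost all positive definite weights $(Q_j,R_j)_{j\le N}$, no gain satisfies $J(K)=J^*$.

*Proof.* (a) The minors of $H$ are polynomials, so it suffices to find one tuple of full column rank. Note that (7) and $n_j\ge m$ force $Nm\le m+d$.

Split each $n_j$ into $m$ positive integers, and list all of these as $k_1,\dots,k_{Nm}$. Set $e_l=0$ for $l\le m$ and $e_l=1$ for $m<l\le m+d$. Consider $(m+d)\times Nm$ polynomial matrices $W$ with $\deg W_{li}\le k_i-e_l$. Each defines a linear map

$$
\mathcal L_W:\ (a_l)_l\mapsto\Big(\sum_la_lW_{li}\Big)_i
$$

from tuples with $\deg a_l<p+e_l$ to tuples whose $i$th entry has degree less than $p+k_i$. The two spaces have dimensions $q$ and $\sum_j(pm+n_j)$.

We first construct a surjective $\mathcal L_W$. Let the first $Nm$ rows of $W$ be $\operatorname{diag}(f_1,\dots,f_{Nm})$, where $\deg f_i=k_i-e_i$ and the roots of all the $f_i$ are real and distinct. These rows generate exactly the target tuples whose $i$th entry is divisible by $f_i$ for each $i$.

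Let $\mathcal Z$ be the set of all these roots. Evaluating entry $i$ at the roots of $f_i$ identifies the remaining quotient space with $\mathbb R^{\mathcal Z}$. By (7),

$$
|\mathcal Z|=\sum_{i\le Nm}(p+k_i)-\sum_{l\le Nm}(p+e_l)\le\sum_{l>Nm}(p+e_l).
$$

So we can partition $\mathcal Z$ into sets $\mathcal Z_l$, $l>Nm$, with $|\mathcal Z_l|\le p+e_l$. For $l>Nm$, choose $W_{li}$ of degree less than $\deg f_i$ that equals the indicator of $\mathcal Z_l$ on the roots of $f_i$. Since $a_l$ can take arbitrary values on $\mathcal Z_l$, the map $\mathcal L_W$ is surjective.

We now turn $W$ into plants. Let $W^{(j)}$ consist of the $m$ columns associated with $n_j$. In its first $m$ rows, the coefficients of degree $k_i$ in column $i$ form an $m\times m$ matrix. Surjectivity is an open condition, so after a small perturbation all these matrices are invertible.

Let the indeterminate act as the forward shift on an $m$-dimensional sequence $\ell$, and set $(u,y)=W^{(j)}\ell$. Define

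$$
x_t=(\ell_{i,t},\dots,\ell_{i,t+k_i-1})_i\in\mathbb R^{n_j}.
$$

Then $y_t$ is linear in $x_t$, and $(x_t,u_t)$ determines $(\ell_{i,t+k_i})_i$. This is a plant of the form (1). Its segment $v_t$ is in linear bijection with the samples $\ell_{i,t-p},\dots,\ell_{i,t+k_i-1}$. In these coordinates, $H$ is the transpose of $\mathcal L_W$ up to the order of rows, and so it is injective.

(b) Generically, each $(A_j,B_j)$ is controllable, $A_j$ is invertible and $B_j$ is injective. When $Nm\le m+d$, the matrix

$$
\Gamma=\begin{bmatrix}I&\cdots&I\\ C_1A_1^{-1}B_1&\cdots&C_NA_N^{-1}B_N\end{bmatrix}
$$

is also generically injective, because $n_j\ge m$ allows its lower blocks to be arbitrary. Fix such plants. We claim that some element of $\ker H$ has terminal states $x^1,\dots,x^N$ that are not all zero.

If $Nm>m+d$, choose $u^1,\dots,u^N$, not all zero, with $\sum_ju^j=0$ and $\sum_jC_jB_ju^j=0$. Keep plant $j$ at rest until the last input of the window, and then apply $u^j$. The histories sum to zero, and $x^j=B_ju^j$.

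If $Nm\le m+d$, take any nonzero element of $\ker H$, which exists because (7) fails. Suppose all $N$ states vanish at time $t+1$, with $t$ in the window. Then $x_t^j=-A_j^{-1}B_ju_t^j$. The equations $\sum_ju_t^j=0$ and $\sum_jC_jx_t^j=0$, together with injectivity of $\Gamma$, give $u_t^j=0$ and $x_t^j=0$. By backward induction, zero terminal states would make the whole element zero. This proves the claim.

If $J(K)=J^*$, then (4) and Assumption 1 imply $Kz_0=L_jx_0$ for every segment of plant $j$. Summing over the segments in the claim yields

$$
\sum_jL_jx^j=0. \tag{8}
$$

The left side is real analytic on the connected set of positive definite weights. It remains to show that it is not constant.

Choose $j$ with $x^j\ne0$ and let $\bar A=A_j-B_jL_j$. Differentiating the Riccati equation with respect to $Q_j$ gives

$$
\delta P=\delta Q_j+\bar A^\top\delta P\,\bar A,\qquad \delta L_j=\bar R_j^{-1}B_j^\top\delta P\,\bar A.
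$$

Here $\delta P$ can be any symmetric matrix, and $\bar A=(I+B_jR_j^{-1}B_j^\top P_j^*)^{-1}A_j$ is invertible. Hence $\delta L_jx^j\neq0$ for some $\delta Q_j$. Therefore (8) holds only on a null set of weights. ∎

Inequality (7) holds for all large $p$ if $N\le\lceil d/m\rceil$, and for no $p$ otherwise. Part (a) also applies to fully observed plants. Indeed, if $n_j=d$, a generic tuple has invertible $C_j$, and a change of state coordinates makes $C_j=I$ without changing $\operatorname{im}H_j$.

## 4. Policy gradient method for simultaneous IOF control

We first analyze the method with exact gradients and then replace them by rollouts. Assumptions 1–3 hold throughout this section.

### 4.1 Global convergence

A gain that stabilizes all plants may not be available at the start. We therefore allow a discount factor that increases to one. This device is known for a single plant (Lamperski, 2020; Perdomo et al., 2021). For $\gamma\in(0,1]$, define

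$$
P_j(K,\gamma)=\sum_{t\ge0}\gamma^t(M_j^t)^\top\big(S_j^\top Q_jS_j+X_j^\top R_jX_j\big)M_j^t,
$$

$$
J_\gamma(K)=\frac1N\sum_j\operatorname{tr}\big(P_j(K,\gamma)\Sigma_j\big),\qquad \Sigma_{j,K}=\sum_{t\ge0}\gamma^tM_j^t\Sigma_j(M_j^t)^\top .
$$

By Lemma 1, $J_\gamma(K)$ is finite exactly when every $\sqrt\gamma M_j$ is Schur. For $\gamma=1$, it equals $J(K)$.

**Lemma 4.** If $J_\gamma(K)<\infty$, then

$$
\nabla J_\gamma(K)=\frac2N\,[E_1\Sigma_{1,K}\ \cdots\ E_N\Sigma_{N,K}]\,U^\top,
$$

where $E_j=(R_j+\gamma G_j^\top P_jG_j)X_j-\gamma G_j^\top P_jF_j$. Consequently, $\Pi_{\mathcal F}(\nabla J_\gamma(K))=0$ and

$$
\|\nabla J_\gamma(K)\|_F^2\ge\frac{4s^2\sigma_0^2}{N^2}\sum_j\|E_j\|_F^2. \tag{9}
$$

*Proof.* The state feedback formula of Fazel et al. (2018, Lemma 1), applied to $(\sqrt\gamma F_j,\sqrt\gamma G_j)$, gives $\nabla_{X_j}\operatorname{tr}(P_j\Sigma_j)=2E_j\Sigma_{j,K}$. The chain rule gives the stated expression. Its right factor $U^\top$ makes it orthogonal to $\mathcal F$. Finally, (9) follows from $U^\top U\succeq s^2I$ and $\Sigma_{j,K}\succeq\sigma_0I$. ∎

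Inequality (9) shows that the gradients of different plants cannot cancel. This replaces the heterogeneity bound. Let $\sigma^*=\max_j\|\Sigma_{j,K^*}\|$, evaluated at $\gamma=1$, and set

$$
\mu=\frac{2\sigma_0^2\sigma_Rs^2}{N\sigma^*}.
$$

**Lemma 5.** If $J_\gamma(K)<\infty$, then $\|\nabla J_\gamma(K)\|_F^2\ge2\mu\,(J_\gamma(K)-J^*)$.

*Proof.* We use the cost difference argument of Fazel et al. (2018) on each plant. Let $D_j=(K-K^*)U_j$ and $\widetilde R_j=R_j+\gamma G_j^\top P_jG_j$. Subtracting the Lyapunov equations for $K$ and $K^*$ gives

$$
J_\gamma(K)-J_\gamma(K^*)=\frac1N\sum_j\operatorname{tr}\Big(\Sigma_{j,K^*}\big(D_j^\top E_j+E_j^\top D_j-D_j^\top\widetilde R_jD_j\big)\Big).
$$

The inner matrix is at most $E_j^\top\widetilde R_j^{-1}E_j$. Discounting can only decrease $\Sigma_{j,K^*}$, so the right side is at most $\frac{\sigma^*}{N\sigma_R}\sum_j\|E_j\|_F^2$. Now use $J_\gamma(K^*)\le J^*$ and (9). ∎

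Fix a level $\nu\ge\max\{1,2J^*\}$. From now on, $c\ge1$ denotes a quantity bounded by a universal polynomial in

$$
\nu,\ N,\ q,\ \beta,\ 1/s,\ 1/\sigma_0,\ 1/\sigma_R
$$

and the norms of $F_j,G_j,S_j,Q_j,R_j,\Sigma_j$. Its value may change between occurrences, and it does not depend on $\gamma$. Lemma 1 gives $\sigma^*\le c$, so $1/c\le\mu\le c$.

**Lemma 6.** Suppose $J_\gamma(K)\le\nu$. Then $\sum_t\gamma^t\|M_j^t\|^2\le c$. For $\|K'-K\|_F\le1/c$ and $|\alpha|\le1/c$, the series $P_j(K',(1+\alpha)\gamma)$ converges, and its tail after time $T$ has norm at most $ce^{-T/c}$. Its first and second derivatives in $(K',\alpha)$ have norm at most $c$.

*Proof.* We have $\|P_j\|\le N\nu/\sigma_0$ and $\|X_j\|^2\le\|P_j\|/\sigma_R$. By (5), the matrix $Y=\sum_t\gamma^t(M_j^t)^\top M_j^t$ satisfies $I\preceq Y\preceq bI$ with $b=\beta(1+N\nu/\sigma_0)$. Since $\gamma M_j^\top YM_j=Y-I$, the operator norm induced by $Y$ satisfies

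$$
\|\sqrt\gamma M_j\|_Y\le1-\frac1{2b}.
$$

Now allow complex $K'$ and $\alpha$ with $\|K'-K\|_F\le[8b^{3/2}(1+\|G_j\|)]^{-1}$ and $|\alpha|\le1/(4b)$. Then

$$
|(1+\alpha)\gamma|^{1/2}\,\|F_j-G_jK'U_j\|_Y\le\Big(1+\frac1{8b}\Big)\Big(1-\frac3{8b}\Big)\le1-\frac1{4b}.
$$

The $t$th term of the series is a polynomial in $(K',\alpha)$ whose norm on this set is at most $c(1-\frac1{4b})^{2t}$. This gives the tail bound and shows that the sum is holomorphic and bounded by $c$. Cauchy's estimates bound the derivatives on the set with half these radii. ∎

Consider the update

$$
K^{i+1}=K^i-\eta\nabla J_{\gamma_i}(K^i),\qquad \gamma_{i+1}=\min\{1,(1+\alpha)\gamma_i\}. \tag{10}
$$

If $K^0\in\mathcal S$, we may take $\gamma_0=1$, and (10) is plain gradient descent on $J$. The following is our main result.

**Theorem 7.** Let $K^0\in\mathbb R^{m\times q}$ be arbitrary. Choose $\gamma_0\in(0,1]$ with $J_{\gamma_0}(K^0)<\infty$, and set $\nu=\max\{1,2J^*,J_{\gamma_0}(K^0)\}$. There is a polynomially bounded $c$ such that the following holds for $0<\eta\le1/c$ and $0<\alpha\le\eta/c$.

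For all $i\ge i_0=\lceil\log(1/\gamma_0)/\log(1+\alpha)\rceil$, the gain $K^i$ stabilizes every plant, $J(K^i)\le\nu$, and

$$
J(K^{i+1})-J^*\le\Big(1-\frac{2\eta\sigma_0^2\sigma_Rs^2}{N\sigma^*}\Big)\big(J(K^i)-J^*\big). \tag{11}
$$

The gains converge linearly to

$$
K^\infty=\Pi_{\mathcal F}(K^0)+\Pi_{\mathcal F}^\perp(K^*),
$$

and $J_j(K^\infty)=J_j^*$ for every $j$.

*Proof.* We show by induction that $J_{\gamma_i}(K^i)\le\nu$. Assume this at step $i$. For $\eta\le1/c$, we have $\eta\mu\le1$, and the segment from $K^i$ to $K^{i+1}$ lies in the neighborhood of Lemma 6. Taylor's theorem and Lemma 5 give

$$
J_{\gamma_i}(K^{i+1})\le J_{\gamma_i}(K^i)-\frac\eta2\|\nabla J_{\gamma_i}(K^i)\|_F^2\le(1-\eta\mu)J_{\gamma_i}(K^i)+\eta\mu J^*. \tag{12}
$$

The right side is at most $\nu-\eta\mu\nu/2$. By Lemma 6 at $(K^{i+1},\gamma_i)$, replacing $\gamma_i$ by $\gamma_{i+1}$ adds at most $c\alpha$ to the cost. The restriction on $\alpha$ makes this at most $\eta\mu\nu/2$, which completes the induction.

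For $i\ge i_0$, we have $\gamma_i=1$. Then $K^i\in\mathcal S$ by Lemma 1, and (12) becomes (11). By Lemma 4, $\Pi_{\mathcal F}(K^i)=\Pi_{\mathcal F}(K^0)$ for all $i$. Hence (6) yields

$$
\|K^i-K^\infty\|_F^2\le\frac{N\nu}{\sigma_R\sigma_0s^2}(1-\eta\mu)^{i-i_0}.
$$

Since $K^\infty\in K^*+\mathcal F$, Theorem 2 gives the last claim. ∎

For $N=1$ and $\gamma_0=1$, we have $s=1$ and recover the single-plant theorem for the cost (3). For arbitrary $K^0$, let $M_j^0$ be its closed-loop matrices. The choice $1/\gamma_0=2\max_j\max\{1,\|M_j^0\|^2\}$ makes $\nu$ polynomial in $\|K^0\|$, $J^*$ and the other parameters. Thus (10) also finds a simultaneously stabilizing gain in polynomially many steps.

The rate depends on the separation $s$ between the history subspaces. Longer histories do not destroy this separation. If Assumption 3 holds at length $p_0$ with value $s_0$, then $s^2\ge s_0^2/(p_0+1)$ for all $p\ge p_0$. To see this, sum the inequality $\|\sum_jz^j\|^2\ge s_0^2\sum_j\|z^j\|^2$ over all subwindows of length $p_0$. Each coordinate is counted between $1$ and $p_0+1$ times.

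### 4.2 Sample-based implementation

We use the two-point scheme with warm-up of Zhao, Fu and You (2022), with a randomly drawn plant. The learner does not observe its index.

**Algorithm 1.** Given $K^0\in\mathcal S$, repeat the following for $i=0,\dots,I-1$.

1. The environment draws $j$ uniformly and an initial segment of plant $j$.
2. Draw $V$ uniformly from the Frobenius unit sphere of $\mathbb R^{m\times q}$.
3. From that segment, record the costs $\widehat J_\pm$ of $K^i\pm rV$ over times $0,\dots,T$.
4. Set $g=\frac{mq}{2r}(\widehat J_+-\widehat J_-)V$ and $K^{i+1}=K^i-\eta g$.

All sampled infinite-horizon costs have a common minimizer, so the noise in their gradients vanishes at the optimum. Mohammadi et al. (2021) obtained logarithmic sample complexity for one fully observed plant. The stopping argument below follows Malik et al. (2019).

**Theorem 8.** Assume $\max_j\mathbb E_j\|z_0\|^4<\infty$, and include this number among the parameters of $c$. Let $\epsilon,\delta\in(0,1)$ and $\nu=2J^*+(J(K^0)+1)/\delta$. Suppose

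$$
\eta\le\frac1c,\qquad r\le\frac{\sqrt{\delta\epsilon}}c,\qquad T\ge c\log\frac1r,\qquad I=\Big\lceil\frac2{\eta\mu}\log\frac\nu{\delta\epsilon}\Big\rceil .
$$

Then, with probability at least $1-3\delta$, all iterates stabilize all plants and $J(K^I)-J^*\le\epsilon$.

*Proof.* Write $e(K)=J(K)-J^*$ and $\bar e=\nu-J^*$. Fix $K$ with $e(K)<\bar e$.

An exact gradient step of size $1/c$ cannot reduce the cost below $J^*$. The first inequality in (12) therefore gives $\|\nabla J(K)\|_F^2\le c\,e(K)$, and (9) gives $\|E_j\|_F^2\le c\,e(K)$. The sampled cost $\xi_0^\top P_j(K,1)\xi_0$ has gradient

$$
g_0=2E_j\Big(\sum_tM_j^t\xi_0\xi_0^\top(M_j^t)^\top\Big)U_j^\top .
$$

It satisfies $\mathbb Eg_0=\nabla J(K)$ and $\|g_0\|_F\le c\|\xi_0\|^2\sqrt{e(K)}$. By Lemma 6,

$$
\|g-mq\langle g_0,V\rangle V\|_F\le c\|\xi_0\|^2\big(r+\exp(-T/c)/r\big)\le cr\|\xi_0\|^2.
$$

Hence $\|\mathbb Eg-\nabla J(K)\|_F\le cr$ and $\mathbb E\|g\|_F^2\le c(e(K)+r^2)$.

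Next, every matrix $\Delta$ satisfies

$$
\min\{e(K+\Delta),\bar e\}\le e(K)+\langle\nabla J(K),\Delta\rangle+c\|\Delta\|_F^2 .
$$

Inside the neighborhood of Lemma 6, this is Taylor's theorem. Outside it, the right side exceeds $\bar e$ once $c$ is large enough. Take $\Delta=-\eta g$ and use the moment bounds and Lemma 5. For $\eta\le1/c$, we obtain

$$
\mathbb E\min\{e(K-\eta g),\bar e\}\le\Big(1-\frac{\eta\mu}2\Big)e(K)+c\eta r^2. \tag{13}
$$

Let $\tau$ be the first index with $e(K^\tau)\ge\bar e$. Applying (13) to the stopped sequence gives

$$
\bar e\,\Pr(\tau\le I)\le e(K^0)+cI\eta r^2\le e(K^0)+1,
$$

so $\Pr(\tau\le I)\le\delta$. Iterating (13) also gives

$$
\mathbb E\big[e(K^I)\mathbf 1_{\tau>I}\big]\le\Big(1-\frac{\eta\mu}2\Big)^I\nu+\frac{2cr^2}{\mu}\le2\delta\epsilon .
$$

Markov's inequality completes the proof. ∎

## 5. Examples

The first example has no common static stabilizer. The second shows how the landscape changes just beyond the threshold.

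### 5.1 A rotated sensor

Take two plants with the same dynamics and different sensor frames:

$$
A=\begin{bmatrix}0&1\\0&3\end{bmatrix},\quad B=\begin{bmatrix}0\\1\end{bmatrix},\quad C_1=I,\quad C_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

The static policy $u=-[k_1\ k_2]y$ gives the characteristic polynomials $\lambda^2+(k_2-3)\lambda+k_1$ and $\lambda^2-(k_1+3)\lambda+k_2$. Stability of both would require $|k_2-3|<2$ and $|k_2|<1$, which is impossible.

For $p=2$, (7) holds with equality, and we can check Assumption 3 directly. Write the two states as $(\ell_t,\ell_{t+1})$ and $(\ell'_t,\ell'_{t+1})$. If the outputs sum to zero at $t=0,1,2$, then

$$
\ell=(a,b,-a,-b),\qquad \ell'=(-b,a,b,-a).
$$

If the inputs also sum to zero at $t=0,1$, then $2a+b=0$ and $a-2b=0$. Hence $a=b=0$.

By Theorem 7, the update (10) converges from every $K^0\in\mathbb R^{1\times8}$ to a gain that reproduces the optimal state feedback in both sensor frames.

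### 5.2 One plant too many

For $m=1$, Theorems 3 and 7 cover generic families of $d$ plants. With $d+1$ plants, PG can fail even to find the best common gain.

**Proposition 9.** Let $m=1$ and $N=d+1$, and use the Gaussian warm-up. There are stable minimal plants such that, for every $\Lambda>0$ and all sufficiently large $p$, the cost has a local minimizer $K$ with $J(K)>J(0)+\Lambda$. For each such $p$, this persists under small perturbations of the plants.

*Proof.* Let $\lambda$ denote the unit delay and $\mathbf e_1,\dots,\mathbf e_d$ the coordinate vectors. Take minimal realizations, with identity weights, of

$$
g_1=4\lambda^3\mathbf e_1,\qquad g_2=-\lambda\mathbf e_1,\qquad g_{l+1}=g_2+\lambda\mathbf e_l\quad(2\le l\le d).
$$

Then $J(0)$ is bounded in $p$.

Write (2) as $a(\lambda)u+b(\lambda)y=0$, where $a(0)=1$ and both degrees are at most $p$. Set $\psi_j=a+bg_j$. Since the plants are stable, $K\in\mathcal S$ exactly when no $\psi_j$ vanishes on the closed unit disc. In that case, let $\log\psi_j$ be the branch that vanishes at $0$.

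We use logarithmic interpolation, as in the classical theory of strong stabilization (Youla et al., 1974). At $\zeta=\mathrm i/2$ we have $g_1(\zeta)=g_2(\zeta)$. Therefore

$$
w(K)=\frac{\log\psi_1(\zeta)-\log\psi_2(\zeta)}{2\pi\mathrm i}
$$

is an integer, and it is locally constant on $\mathcal S$.

*Every value $k\ge1$ occurs for large $p$.* Let $b_1$ be the Taylor polynomial of degree $p-1$ of the entire function

$$
\frac{\exp(4\pi k\lambda)-1}{\lambda(1+4\lambda^2)}.
$$

Set $b=b_1\mathbf e_1^\top$ and $a=1+\lambda b_1$. Then $\psi_j=1$ for $j\ge2$, while $\psi_1\to\exp(4\pi k\lambda)$ uniformly on the disc as $p\to\infty$. For large $p$, this gain lies in $\mathcal S$ and has $w=k$.

*The cost on $\{w=k\}$ is large, uniformly in $p$.* The input response to $u_{-1}=1$ has generating function $1/\psi_j$. Since $u_{-1}$ is independent of the rest of the warm-up, $J_j(K)\ge\|1/\psi_j\|_2^2-1$. Here the norm is taken over the unit circle with normalized measure.

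The function $\log|\psi_j|$ has mean zero on the circle. The Schwarz integral formula and Jensen's inequality give

$$
|\log\psi_j(\zeta)|\le3\int\big|\log|\psi_j|\big|=3\int\log^+|\psi_j|^{-2}\le3\log\big(1+\|1/\psi_j\|_2^2\big).
$$

If $w(K)=k$, the left side is at least $\pi k$ for $j=1$ or $j=2$. Thus $J(K)\ge(\exp(\pi k/3)-2)/N$. Choose $k$ so that this exceeds $\sup_pJ(0)+\Lambda$.

*There is a local minimizer on $\{w=k\}$.* An element of $\mathcal F$ gives polynomials with $\tilde a+\tilde bg_j=0$ for all $j$. Subtracting the equation for $j=2$ shows $\tilde b=0$ and then $\tilde a=0$. So $\mathcal F=\{0\}$.

On a sublevel set of $J$, all $KU_j$ are bounded, and hence so is $K$. Sublevel sets are also closed, because $J$ is a sum of nonnegative polynomials. By Lemma 1, they are compact subsets of $\mathcal S$. Thus $J$ attains a minimum $J_k^{\min}$ on the relatively open and closed set $\{w=k\}$, and this is a local minimum.

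Finally, $J$ equals $J_k^{\min}+1$ on the boundary of the compact set $\{w=k,\ J\le J_k^{\min}+1\}$. The cost is jointly continuous in the plants and a stabilizing gain. An interior minimizer with cost above $J(0)+\Lambda$ therefore survives small perturbations. ∎

## 6. Conclusion

We have extended the global convergence theorem for IOF policies from one plant to jointly observable families, with no bound on their heterogeneity. The limit is optimal for each plant, and the admissible number of plants and history length are generically sharp.

Several cases remain open. Assumption 3 excludes families in which two plants have the same matrix $C_jB_j$. Also, $s$ tends to zero as two plants merge, so the optimal gain can become large. It would be useful to connect this regime with the existing guarantees for similar plants, and to determine how much of the exact optimality survives under process and measurement noise.
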